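# Output-Sensitive Model Minimization for Probabilistic STRIPS and Bounded-Treewidth Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how long it takes to find the coarsest homogeneous partition of a factored Markov decision process (MDP) when that partition has a short description that we are not given. We consider MDPs specified by probabilistic STRIPS operators, or by two-stage Bayesian networks whose interaction graph has bounded treewidth. For these we compute the partition and the reduced MDP in time polynomial in the input and in the size of the smallest decision tree for the partition. If the blocks have DNF formulas with $s$ terms in all, the same algorithm takes time polynomial in the input and $s^{\log s}$. For networks, the exponent $\log s$ is optimal up to a constant factor under the Exponential Time Hypothesis (ETH), even with four blocks and one arc. For STRIPS operators, it is optimal up to a factor $O(\log\log s)$ under randomized ETH. Unless NP = RP, the polynomial bound for decision trees fails if treewidth is unrestricted, or if probabilities are replaced by nondeterminism.

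## Introduction

A planning problem with $m$ boolean state variables, or *fluents*, has $2^m$ states, many of which may be interchangeable for the purpose of planning. Dean and Givan (1997) proposed merging such states before planning begins. Their algorithm splits blocks of states until it reaches the coarsest *homogeneous* partition, and the number of block operations it uses is polynomial in the number of blocks.

The difficulty is the cost of a block operation. Dean and Givan show that finding this partition is NP-hard even if it has a DNF description of polynomial size (their Theorem 6). They attribute the hardness to keeping the formulas simplified. A planner, however, has no need of simplified formulas. It needs the reduced MDP and a way to tell which block a state is in. This suggests a question: *if the partition has a short description, and the output may take any form, how hard is minimization?*

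In this paper, we answer that question. Call an MDP *narrow* if it is given by probabilistic STRIPS operators, or by networks whose interaction graph (defined below) has treewidth at most a fixed constant. Let $N$ be the length of the input.

- For narrow MDPs, minimization takes time polynomial in $N$ and $s$ if the partition has a decision tree with $s$ leaves. It takes time polynomial in $N$ and $s^{\log s}$ if the partition has a DNF description with $s$ terms (Theorem 3). One deterministic algorithm achieves both bounds without knowing $s$.
- For networks of any treewidth without synchronic arcs, minimization takes time $2^{O(\ell^2)}N^{O(1)}$, given a bound $\ell$ such that the partition has a DNF description with at most $\ell$ literals per term (Theorem 4).
- Under ETH, the exponents $\log s$ and $\ell^2$ are optimal for networks, up to constant factors (Theorem 5). For STRIPS operators, we prove a lower bound that is weaker by a factor $\log\log s$ in the exponent, under randomized ETH (Theorem 6).
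- Unless NP = RP, small decision trees do not give polynomial time for networks of unrestricted treewidth, or for nondeterministic STRIPS operators (Theorem 7).

Thus, for bounded-treewidth networks, the assumption in Dean and Givan's theorem leads to a problem of complexity $N^{\Theta(\log N)}$, assuming ETH. For general networks, the hardness survives every change of output format.

The main algorithm rests on one observation. An exact split can be carried out using only functions that are constant on the blocks of the *final* partition. If the final partition is simple, then all such functions have low rank, and linear algebra can compress them without knowing that partition.

## Model Minimization

We consider MDPs with states $\{0,1\}^m$, an explicitly listed set of actions $\mathcal A$, and rational transition probabilities $T_\alpha(x,y)$. For a set of states $B$, let $1_B$ be its indicator function, and let

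$$p_{\alpha,B}(x)=\sum_{y\in B}T_\alpha(x,y).$$

A partition is *homogeneous* if $p_{\alpha,B}$ is constant on $C$ for all actions $\alpha$ and all blocks $B,C$.

A *term* is a conjunction of literals, identified with the states that satisfy it. The input includes an *initial partition* $P_0$, with a DNF formula for each block and a reward for each block and action. The *target partition* $P^*$ is the coarsest homogeneous refinement of $P_0$, and $k$ is its number of blocks. The *reduced MDP* has these blocks as states, with the induced rewards and transition probabilities. Its optimal policies induce optimal policies for the original MDP (Dean & Givan 1997). Logarithms are to base two.

**Definition 1** *To* minimize *an MDP is to output the reduced MDP, together with a description of $P^*$ from which the block of any state can be computed in time polynomial in the length of the description.*

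The operation $\mathrm{SPLIT}(B,C,P,\alpha)$ replaces the block $C$ of $P$ by the level sets of $p_{\alpha,B}$ on $C$. The minimization algorithm starts from $P_0$ and applies SPLIT until nothing changes.

Call a function *block-constant* if it is constant on each block of $P^*$. Suppose that $P^*$ refines the current partition $P$. Then each block of $P$ is a union of target blocks, so $1_C$ and $p_{\alpha,B}$ are block-constant for all $B,C\in P$. Hence $P^*$ still refines $P$ after a split. It follows that the algorithm ends with $P^*$. It makes at most $k$ passes over the triples $(B,C,\alpha)$, and therefore $O(k^3|\mathcal A|)$ calls to SPLIT. Our task is to bound the cost of a call.

## Factored Representations

We use one data structure for blocks, for transition functions and for intermediate results.

### Trains

Fix an order of the fluents.

**Definition 2** *A* train *for $f:\{0,1\}^m\to\mathbb Q$ consists of rational matrices $A_i(0),A_i(1)$ of dimension $r_{i-1}\times r_i$, with $r_0=r_m=1$, such that*

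$$f(x)=A_1(x_1)A_2(x_2)\cdots A_m(x_m).$$

*Its* width *is $\max_i r_i$. Let $H_i(f)$ be the matrix with entries $f(uv)$, for $u\in\{0,1\}^i$ and $v\in\{0,1\}^{m-i}$. The* rank *of $f$ is $\max_i\operatorname{rank}H_i(f)$.*

These objects are known as tensor trains (Oseledets 2011) and as read-once oblivious algebraic branching programs. Nisan (1991) characterized their width by rank.

A term has a train of width one. Trains are added by taking direct sums, and multiplied pointwise by taking Kronecker products. We can test in polynomial time whether a train computes zero, since

$$\sum_x f(x)^2=\prod_{i=1}^m\bigl(A_i(0)\otimes A_i(0)+A_i(1)\otimes A_i(1)\bigr).$$

If $f\neq0$, fixing the fluents one at a time finds a state with $f(x)\ne0$.

The next lemma is a form of the learning algorithm of Beimel *et al.* (2000). We include the proof because we need control of the lengths of the numbers.

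**Lemma 1** *Let the values of $f$ have at most $b$ bits. Suppose that we can evaluate $f$, and that we have a test which either confirms that a given train computes $f$ or returns a state on which it does not. Then we can construct a train for $f$ with running time, number of calls and output length all polynomial in $m$, $b$ and $\operatorname{rank}f$.*

*Proof.* Test the zero train. If it fails, we obtain a state $z$ with $f(z)\ne0$.

For each $i$ we maintain lists $U_i\subseteq\{0,1\}^i$ and $V_i\subseteq\{0,1\}^{m-i}$ such that the matrix $G_i=(f(uv))_{u\in U_i,v\in V_i}$ is square and nonsingular. Initially the lists hold the corresponding prefix and suffix of $z$. Nonsingularity gives $|U_i|\le\operatorname{rank}H_i(f)$, so the lists for $i=0$ and $i=m$ never grow. Put

$$A_i(c)=\bigl(f(ucv)\bigr)_{u\in U_{i-1},\,v\in V_i}\;G_i^{-1},$$

and test the train $f(z)A_1(x_1)\cdots A_m(x_m)$.

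Suppose that it fails at $x$. Let $a_i=A_1(x_1)\cdots A_i(x_i)$, with $a_0=1$, and let

$$e_i=\sum_{u\in U_i}a_i(u)\,f(ux_{i+1}\cdots x_m).$$

Then $e_0=f(x)$, while $e_m$ is the value of the train at $x$. So $e_{i-1}\ne e_i$ for some $i$. With $v=x_{i+1}\cdots x_m$, we have

$$e_{i-1}-e_i=\sum_{u\in U_{i-1}}a_{i-1}(u)\Bigl[f(ux_iv)-\sum_{u'\in U_i}A_i(x_i)_{u,u'}\,f(u'v)\Bigr].$$

Choose $u$ for which the bracket is nonzero. The bracket is the Schur complement of $G_i$ in the matrix obtained by adjoining row $ux_i$ and column $v$. That matrix is therefore nonsingular, and we enlarge $U_i$ and $V_i$ accordingly.

There are at most $m\cdot\operatorname{rank}f$ enlargements. By Cramer's rule, each entry of $A_i(c)$ is a ratio of two determinants of order at most $\operatorname{rank}f$, whose entries are values of $f$. It thus has polynomial length. ∎

If $f$ is already given by a train, the zero test supplies the test that Lemma 1 requires. We call this use of the lemma *compression*. The bound on the length of a compressed train depends only on the function computed, and not on the operations that produced it.

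### Transition Functions

A *transition train* for an action $\alpha$ is an expression

$$T_\alpha(x,y)=D_1(x_1,y_1)\cdots D_m(x_m,y_m)$$

as a product of rational matrices. Two standard representations yield such trains.

A *probabilistic STRIPS operator* (Kushmerick, Hanks, & Weld 1995) lists mutually exclusive and exhaustive terms, called cases. Each case has a list of outcomes. An outcome has a probability and sets certain fluents to specified values, leaving the rest unchanged.

A *two-stage temporal Bayesian network* (2TBN) gives, for each action, a conditional probability table or decision tree for each fluent of the next state. Arcs within the next state are called *synchronic*. The *interaction graph* has the fluents as vertices. It joins two fluents if some table or tree mentions both, at either time, counting the fluent that the table describes. This graph concerns a single step. Its treewidth can be bounded when that of the unrolled network is not, as for a one-dimensional cellular automaton.

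**Lemma 2** *For a narrow MDP, an order of the fluents and transition trains for all actions can be computed in polynomial time.*

*Proof.* For a STRIPS operator, $T_\alpha$ is a sum with one summand for each outcome of each case. Each summand is a probability times a product of zero-one functions of the pairs $(x_i,y_i)$. So it has width one in every order.

Now consider a 2TBN whose interaction graph has treewidth at most $t$. Such a graph has a set of at most $t+1$ vertices whose removal leaves components with at most half the vertices each. Find one by enumeration, list it first, and then order each component recursively.

Let $S_i$ consist of those among the first $i$ fluents that have a neighbor after position $i$. They all lie in the separators along one branch of the recursion. Hence $|S_i|\le(t+1)(1+\log m)$.

Index the columns of $D_i$ by assignments to the pairs $(x_j,y_j)$ with $j\in S_i$, and index its rows likewise using $S_{i-1}$. Note that $S_i\subseteq S_{i-1}\cup\{i\}$. An entry of $D_i(x_i,y_i)$ is zero if its column disagrees with its row or with $(x_i,y_i)$. Otherwise it is the product of the conditional probabilities whose last fluent is $i$. These mention only fluents in $S_{i-1}\cup\{i\}$, so the entry is well defined. The product of the $D_i$ is $T_\alpha$, and the width is $m^{O(t)}$. ∎

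### Partitions

**Definition 3** *The* rank *of a partition $P$ is $\rho(P)=\sum_{B\in P}\operatorname{rank}1_B$.*

A partition has at most $\rho(P)$ blocks, and every function that is constant on those blocks has rank at most $\rho(P)$.

The next theorem bounds rank by description length. Its first two parts hold for every order of the fluents, so we can choose the order to suit the transition functions. Part (b) uses the halving argument of Aho, Ullman, and Yannakakis (1983).

**Theorem 1** *Let $P$ be a partition of $\{0,1\}^m$.*

*(a) If its blocks are described by $s$ pairwise disjoint terms in all, then $\rho(P)\le s$. This includes decision trees with $s$ leaves.*

*(b) If its blocks are described by DNF formulas with $s$ terms in all, then $\rho(P)\le s^{1+\log s}$.*

*(c) If it is described by a multi-terminal ordered decision diagram with $s$ nodes, in the chosen order, then $\rho(P)\le s^2$.*

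*Proof.* For (a), each indicator is a sum of its terms, and each term has rank one. For (c), there are at most $s$ blocks, and each $H_i(1_B)$ has at most $s$ distinct rows.

For (b), fix $i$ and a block $B$ with $a$ terms. Each term defines a rectangle in $H_i(1_B)$, that is, a set of rows times a set of columns. The terms of $B$ give *one-rectangles* and the other terms give *zero-rectangles*. Together they cover the matrix. Let $L(b)$ be the largest rank of a submatrix that meets at most $b$ zero-rectangles. Then $L(0)\le1$.

Take a submatrix that meets at most $b$ zero-rectangles, where $b\geq1$, and restrict all rectangles to it, discarding the empty ones. A one-rectangle cannot share both a row and a column with a zero-rectangle. So each one-rectangle either shares rows with at most $b/2$ zero-rectangles, or else shares columns with at most $b/2$ of them.

Group the rows covered by one-rectangles of the first kind according to the first such rectangle that covers them. Within the remaining rows, group the columns covered by one-rectangles of the second kind in the same way. This produces at most $a$ disjoint submatrices, each meeting at most $b/2$ zero-rectangles. What remains meets no one-rectangle and is zero.

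Therefore $L(b)\le a\,L(\lfloor b/2\rfloor)$, which gives $\operatorname{rank}1_B\le a^{1+\log s}$. The numbers $a$ sum to $s$ over the blocks, and (b) follows. ∎

## Exact Splitting

### Narrow MDPs

We can now implement SPLIT at a cost controlled by the target partition.

**Theorem 2** *An MDP given by transition trains can be minimized deterministically in time polynomial in $N$ and $\rho(P^*)$.*

*Proof.* We represent each block by a compressed train for its indicator. Write $\rho=\rho(P^*)$, and recall that $k\le\rho$.

*Initial blocks.* For $B\in P_0$, the function $1_B$ is block-constant and so has rank at most $\rho$. We evaluate it from its formula. To test a proposed train $h$, apply the zero test to $1_\tau\cdot(h-1)$ for each term $\tau$ of $B$, and to $1_\tau\cdot h$ for each term $\tau$ of the other blocks. These terms cover all states, so this is a complete test. Lemma 1 yields a train for $1_B$.

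*Regression.* Let the current block $B$ have train $A_1,\ldots,A_m$. Then $g=p_{\alpha,B}$ has the train whose $i$th matrix is

$$\sum_{y_i\in\{0,1\}}D_i(x_i,y_i)\otimes A_i(y_i).$$

The values of $g$ are sums of transition probabilities. They lie in $[0,1]$, and they have a common denominator, namely the product of the denominators in the transition train. Hence they have $O(N)$ bits, whatever $B$ is. Since $g$ is block-constant, it compresses to length polynomial in $N$ and $\rho$.

*Listing the values of $g$ on $C$.* Start with $h_0=1_C$. While $h_j\neq0$, find a state $x$ with $h_j(x)\ne0$, put $c_{j+1}=g(x)$, and compress

$$h_{j+1}=h_j\cdot(g-c_{j+1}).$$

The support of $h_j$ consists of the states of $C$ where $g\notin\{c_1,\ldots,c_j\}$. So the process lists the distinct values $c_1,\ldots,c_r$ of $g$ on $C$, and $r\le k$.

*Forming the new blocks.* The indicator of the $j$th new block is

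$$1_C\prod_{i\ne j}\frac{g-c_i}{c_j-c_i}.$$

We multiply in one factor at a time and compress after each multiplication.

Every partial product in the last two steps is block-constant and has values of $O(kN)$ bits. Thus each compressed train has length bounded by one fixed polynomial in $N$ and $\rho$. Each uncompressed train is built from a bounded number of compressed trains and input trains. So a call to SPLIT takes polynomial time, and there are $O(k^3|\mathcal A|)$ calls.

Finally, choose a state in each target block. Evaluate the rewards and the functions $p_{\alpha,B}$ at these states to obtain the reduced MDP. ∎

The rewards may also be supplied as trains, for instance as sums of decision trees. The same two steps then compute the reward partition.

Combining Lemma 2 with Theorems 1 and 2 gives our main upper bound.

**Theorem 3** *There is a deterministic algorithm that minimizes every narrow MDP. If $P^*$ has a decision tree with $s$ leaves, or a description by $s$ disjoint terms, its running time is polynomial in $N$ and $s$. If $P^*$ has a DNF description with $s$ terms, its running time is polynomial in $N$ and $s^{\log s}$.*

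The degree of the polynomial depends on the treewidth bound. Solving the reduced MDP by linear programming gives an exactly optimal policy for discounted reward within the same bounds, when the discount rate is part of the input.

### Short Terms

Without synchronic arcs, a restriction on the length of terms can take the place of the restriction on the graph.

**Theorem 4** *Suppose that we are given a 2TBN without synchronic arcs, and a number $\ell$ such that every target block is a union of terms with at most $\ell$ literals. Then the MDP can be minimized deterministically in time $2^{O(\ell^2)}N^{O(1)}$.*

*Proof.* We first show that $P^*$ has a decision tree of depth at most $d=2\ell^2$, by the usual certificate argument (Blum & Impagliazzo 1987). While the states consistent with the answers so far lie in more than one block, choose two terms from different blocks that are consistent with those answers, and query their fluents.

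Let $\tau$ be a term of the description that contains the actual state. At least one chosen term belongs to a block other than that of $\tau$, and so contradicts $\tau$ on a fluent not yet queried. Each round therefore reads a new fluent of $\tau$, and at most $\ell$ rounds occur. Consequently $k\le2^d$, and every union of target blocks has a decision tree of depth at most $d$.

We use two published results, both giving deterministic algorithms with running time polynomial in $m$ and $2^d$:

1. Given $d$ and the ability to evaluate a boolean function that has a decision tree of depth at most $d$, one can compute its exact Fourier expansion, which has at most $4^d$ nonzero coefficients (Kushilevitz & Mansour 1993).
2. One can construct a set $Z\subseteq\{0,1\}^m$ that meets every consistent term with at most $d$ literals (Naor & Naor 1993).

Represent each block by its expansion $1_B(y)=\sum_S\beta_S(-1)^{\sum_{i\in S}y_i}$, applying the first result to the initial blocks. The next-state fluents are independent given $x$ and $\alpha$, so we can evaluate

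$$p_{\alpha,B}(x)=\sum_S\beta_S\prod_{i\in S}\bigl(1-2\Pr(y_i=1\mid x,\alpha)\bigr).$$

The set $Z$ meets every target block. Hence the values of $p_{\alpha,B}$ on a current block $C$ are exactly its values on $Z\cap C$. For each such value $c$, the set $\{x\in C:p_{\alpha,B}(x)=c\}$ is a union of target blocks, and we can decide membership in it. The first result gives its expansion. This implements SPLIT, and the states of $Z$ supply representatives for the reduced MDP. ∎

## Lower Bounds

Each construction below has one action, an initial partition $\{B,\overline B\}$, and reward $1_B$. We show that it is hard to decide whether this partition is already homogeneous. The bounds therefore apply to minimization with any output format. When a statement bounds a description of $P^*$ by $N$, we pad the input by repeating terms if necessary.

### Networks with One Arc

By the sparsification lemma, ETH implies that for some $\epsilon>0$, satisfiability of 3-CNF formulas with $M$ clauses cannot be decided in time $O(2^{\epsilon M})$ (Impagliazzo, Paturi, & Zane 2001).

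Our reduction uses a balanced AND–OR tree. The tree and its negation both have short DNF formulas, yet its multilinear polynomial has full degree. Jukna *et al.* (1999) used such trees to separate DNF size from decision tree size. We use the top coefficient to count satisfying assignments.

**Theorem 5** *Assume ETH. There is $c>0$ such that no algorithm decides in time $O(2^{c(\ell^2+\log^2N)})$ whether the initial partition is homogeneous. This holds for 2TBNs whose only arc goes from one fluent to its own next value, under the promise that $P^*$ has at most four blocks, described by at most $N$ terms of at most $\ell$ literals each, with $\ell$ given.*

*Proof.* Let $\varphi$ have variables $x_1,\ldots,x_n$ and clauses $\kappa_1,\ldots,\kappa_M$, with $n\le3M$. Let $\sigma$ be the fraction of assignments that satisfy it. By repeating clauses, assume that $M=4^h$ with $h\ge1$. Put $q=2^h=\sqrt M$.

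*The tree.* Let $\Phi_0$ be a single variable. Let $\Phi_{i+1}$ be the OR of two ANDs of two copies of $\Phi_i$, with all four copies on disjoint variables. Put $\Phi=\Phi_h$, a function of $M$ variables.

By induction, $\Phi$ has a DNF with $2^{q-1}$ terms, each having $q$ positive literals. Its negation has a DNF with $4^{q-1}$ terms, each having $q$ negative literals. As multilinear polynomials, the four copies $f_1,\ldots,f_4$ combine to give

$$f_1f_2+f_3f_4-f_1f_2f_3f_4.$$

So the coefficient of the product of all $M$ variables in $\Phi$ is $-1$.

*The fluents.* There are four kinds.

- The fluents $x_1,\ldots,x_n$ are fair coins.
- For $0\le j\le M$ and $1\le i\le M$, the fluent $w_{j,i}$ is a coin with bias $j/M$.
- There is one coin for each internal node of a balanced binary tree with leaves $0,\ldots,M$. These coins select a path from the root to a leaf $J$. Their rational biases are chosen so that $\Pr(J=j)=\binom Mj2^{-M}$. Each event $J=j$ is a term with $O(\log M)$ literals.
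- A final fluent $z$ keeps its value.

All the coins are tossed afresh at each step, independently of each other and of the current state. The only arc is the one that preserves $z$.

*The partition.* Define boolean functions of the state by

$$F_j=\Phi(\kappa_1(x)w_{j,1},\ldots,\kappa_M(x)w_{j,M}),\qquad W=F_J\oplus(J\bmod2),$$

and let $B=\{W\ne z\}$.

By multilinearity, the probability that $F_j=1$ in the next state is $G(j/M)$, where

$$G(t)=\mathbb E_x\,\Phi(t\kappa_1(x),\ldots,t\kappa_M(x)).$$

This polynomial has degree at most $M$, and its coefficient of $t^M$ is $-\sigma$. Since $M$ is even, taking the $M$th finite difference gives

$$\Pr(W=1)=\frac12+2^{-M}\sum_{j=0}^M(-1)^j\binom MjG(j/M)=\frac12-\delta,\qquad\delta=\frac{M!\,\sigma}{(2M)^M}.$$

Hence $p_{\alpha,B}$ equals $\frac12-\delta$ where $z=0$, and $\frac12+\delta$ where $z=1$. The function $W$ takes both values: set every $w_{j,i}$ to zero and vary $J$. So $B$ contains states with both values of $z$. Therefore $\{B,\overline B\}$ is homogeneous exactly when $\varphi$ is unsatisfiable. The four-block partition by $(W,z)$ is always homogeneous, and so it refines $P^*$.

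*The size.* Each $\kappa_iw_{j,i}$ is a union of at most three terms with two literals. Its negation is a union of two terms with at most three literals. Substituting, $F_j$ has a DNF with at most $6^q$ terms, and its negation has one with at most $8^q$ terms. All these terms have at most $3q$ literals.

The four classes of $(W,z)$ are thus described by at most $2(M+1)(6^q+8^q)$ terms, each with $3q+O(\log M)$ literals. We write $B$ and $\overline B$ using these terms, which establishes the promise.

The construction takes time $2^{O(q)}$, and $\ell^2+\log^2N=O(M)$. An algorithm as in the statement, with $c$ small enough, would contradict ETH. ∎

These networks satisfy the hypotheses of both Theorem 3 and Theorem 4, so both exponents are optimal. The same proof applies to computing the exact value of a state with $z=0$. At discount rate $\frac12$, that value is $1_B+\frac12-\delta$.

### Probabilistic STRIPS Operators

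A STRIPS operator lists its outcomes, so it cannot toss as many coins as the preceding proof requires. We use inclusion–exclusion instead, at a small loss.

Call a 3-CNF formula *isolated* if it has at most one satisfying assignment. Calabro *et al.* (2008) show that randomized ETH implies an exponential lower bound, in the number of variables, for satisfiability of isolated formulas. Sparsification writes a formula as a disjunction of formulas over the same variables, and so preserves isolation. Randomized ETH therefore gives $\epsilon>0$ such that no bounded-error algorithm decides isolated formulas with $M$ clauses in time $O(2^{\epsilon M})$.

**Theorem 6** *Assume randomized ETH. There is $c>0$ such that no bounded-error algorithm decides in time $O(N^{c\log N/\log\log N})$ whether the initial partition of a probabilistic STRIPS MDP is homogeneous. This holds under the promise that $P^*$ has at most four blocks, described by at most $N$ terms.*

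*Proof.* Let $\varphi$ be isolated, with $M$ clauses and $1\le n\le3M$ variables. Divide its clauses into $g=\lceil\sqrt{M/\log M}\rceil$ groups, each of at most $h=\lceil M/g\rceil$ clauses. Let $E_i$ be the conjunction of the $i$th group. For $u\in\{0,1\}^g$, let $|u|$ be its number of ones, and put

$$f_u(x)=\prod_{i:u_i=1}(1-E_i(x)),\qquad\text{so that}\qquad\sum_u(-1)^{|u|}f_u=\varphi .$$

States are pairs $(u,x)$. The action has $2^g$ equally likely outcomes, which set $u$ and leave $x$ unchanged. Let $B$ consist of the states where $f_u(x)+|u|$ is odd. Then

$$p_{\alpha,B}(u,x)=\tfrac12+2^{-g}\varphi(x).$$

The block $B$ contains $(0,x)$ for every $x$. So the initial partition is homogeneous exactly when $\varphi$ is constant, which for an isolated formula means unsatisfiable. The partition by $(1_B,\varphi)$ is homogeneous because $x$ does not change.

Each $f_u$ has a DNF with at most $h^g$ terms, obtained by choosing a violated clause from each selected group. Its negation has a DNF with at most $g3^h$ terms. Thus $P_0$ needs at most $2^g(h^g+g3^h)$ terms. A single assignment is one term and its complement is a union of $n$ terms, so splitting by $\varphi$ multiplies this count by at most $n+1$.

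Hence $\log N=O(\sqrt{M\log M})$, and $\log^2N/\log\log N=O(M)$. The construction takes time $2^{o(M)}$, and the theorem follows. ∎

### Wide Networks and Nondeterminism

Finally, we show that Theorem 3 depends both on narrowness and on the use of probabilities. In the *nondeterministic* version of minimization, two states of a block need only agree on which blocks each action can reach.

**Theorem 7** *Unless NP = RP, no bounded-error polynomial-time algorithm decides whether the initial partition equals the target partition, even if the latter has at most four blocks and a decision tree with at most $N$ leaves, in either of these settings:*

*(a) deterministic 2TBNs without synchronic arcs, with at most three parents per fluent;*

*(b) the nondeterministic version of minimization for STRIPS operators.*

*Proof.* A bounded-error polynomial-time satisfiability algorithm for isolated formulas would imply NP = RP (Valiant & Vazirani 1986). Let $\varphi$ be isolated, with $n$ variables and clauses $\kappa_1,\ldots,\kappa_M$. We may assume that the all-zero assignment does not satisfy it. Isolation gives $\varphi$ a decision tree with at most $n+1$ leaves.

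For (a), take fluents $x_1,\ldots,x_n$ and $w_1,\ldots,w_M$. The action sets each $w_j$ to $\kappa_j(x)$ and resets $x$ to zero. Let $B$ be the set where every $w_j$ is true. Then $p_{\alpha,B}=\varphi(x)$, and $\varphi$ is false in every successor state. So the target is the partition by $(1_B,\varphi)$. It has a tree with at most $(M+1)(n+1)$ leaves, and it equals the initial partition exactly when $\varphi$ is unsatisfiable.

For (b), take states $(u,x)$, where $u$ is a number with $\lceil\log(M+1)\rceil$ bits. The action may set $u$ to any value and leaves $x$ unchanged. Let $\overline B$ be the set where $1\le u\le M$ and $\kappa_u(x)$ is false. Every state can reach $B$, by setting $u=0$. A state can reach $\overline B$ exactly when $\varphi(x)$ is false. Again the target is the partition by $(1_B,\varphi)$. It has a tree with $O(Mn)$ leaves. Since $(0,x)\in B$ for all $x$, it equals the initial partition exactly when $\varphi$ is unsatisfiable. ∎

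Part (b) explains the role of probabilities. Nondeterministic regression takes a disjunction over successors, and a simple result can conceal a hard computation. Stochastic regression takes a sum, which trains handle directly. If the outcomes in (b) are made equally likely, the target partition must record how many clauses are violated, and the difficulty of the instance shows up in the size of the output.

## Existing Algorithms and Related Results

### Adequate Splitting

Dean and Givan (1997), building on Lee and Yannakakis (1992), obtain efficient operations by allowing them to split more than necessary. They interpret state-space abstraction (Boutilier & Dearden 1994) and structured policy iteration (Boutilier, Dearden, & Goldszmidt 1995) in this way. Givan, Dean, and Greig (2003) develop these methods further. Their cost is measured against the partition they produce, which can be much finer than $P^*$.

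Theorem 2 also applies to the policy-restricted MDPs in that analysis, in which actions not prescribed by a policy $\pi$ do nothing. The restricted transition function is

$$1[\pi(x)=\alpha]\,T_\alpha(x,y)+1[\pi(x)\ne\alpha]\,1[x=y].$$

This has a train of polynomial size whenever the MDP is narrow and $\pi$ is a decision tree.

### Exact Symbolic Methods

Algorithms on explicit models are very efficient (*e.g.,* Jacobs & Wißmann 2023), but they process all $2^m$ states. Exact symbolic methods use decision diagrams (Bouali & de Simone 1992; Derisavi 2007; Hensel *et al.* 2022) or SMT solvers (Dehnert, Katoen, & Parker 2013). Hong *et al.* (2019) search for regular bisimulations by automata learning. We know of no earlier running time bound for exact stochastic minimization that is polynomial in the smallest decision tree for the answer.

Goldsmith and Sloan (2000) show that testing homogeneity for general structured MDPs is complete for $\mathrm{coNP}^{\mathrm{PP}}$. Their problem carries no promise about the target partition. The hardness in Theorems 5–7 holds under such a promise.

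### Rank and Learning

Beimel *et al.* (2000) learn decision trees and disjoint DNF formulas by exploiting their low rank. Onaka *et al.* (2025) study tensor trains as a language for boolean functions. They show that two trains can be conjoined efficiently, but that many trains in general cannot. Our algorithm does multiply many trains, and succeeds because every partial product is block-constant.

Ehrenfeucht and Haussler (1989) show that a function with short DNF and CNF formulas has a decision tree of size $s^{O(\log s\log m)}$. Working directly with rank avoids the factor $\log m$ in the exponent, which is what allows Theorem 3 to match Theorem 5.

## Conclusion

For narrow MDPs, exact minimization takes time polynomial in the input and in the smallest decision tree for its result. For bounded-treewidth networks whose minimal partition has a DNF description of polynomial size, its complexity is $N^{\Theta(\log N)}$ under ETH.

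We have not closed the factor $\log\log s$ between the upper and lower exponents for probabilistic STRIPS operators. We have also made no attempt to optimize the polynomials, whose degrees are large, and the practical value of trains in symbolic minimization remains to be tested.
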